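# The Minimax Exponent for Outlier Resistant Estimation of Conditional Average Treatment Effects under Conditionally Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the conditional average treatment effect (CATE) given $d$ of $D$ covariates, $d<D$, when the errors are symmetric given all covariates and their law may otherwise vary arbitrarily with them. Suppose that the covariate density is bounded above and below, the propensity score is known and satisfies positivity, the outcome regressions are $\beta$-smooth, the CATE is $s$-smooth, and the error tails are uniformly bounded by $r^{-p}/2$ for $r\ge1$, with $0\le p<2$. We prove that the minimax risk at an interior point is $n^{-\alpha+o(1)}$, where
$$\alpha=\min\Big\{\frac{s}{2s+d},\ \frac{s\{p+(2-p)\beta/D\}}{(2+p)s+pd}\Big\}.$$
Thus infinite variance brings back the curse of dimensionality, even in a randomized experiment: the $d$-dimensional exponent is attainable if and only if $\beta/D\ge s/(2s+d)$. To the same precision, and for every $p\ge0$, we determine the risk when a small fraction of the outcomes is replaced by arbitrary outliers. The upper bounds are attained by an explicit doubly robust estimator. We give conditions for its asymptotic normality. Given the smoothness and a bound on the outlier fraction, we also construct a confidence interval whose length adapts to the unknown tail index.

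*Key words and phrases:* Conditional average treatment effect, Conditional symmetry, Double robustness, Heavy tails, Minimax rate, Outlier-resistant estimators.

## 1. Introduction

A causal analysis often adjusts for many covariates but reports heterogeneity along only a few. Abrevaya et al. (2015) estimated this reduced dimensional CATE by inverse probability weighting (IPW), and Lee et al. (2017) and Fan et al. (2022) developed doubly robust (DR) versions. If the propensity score is known and the variance is finite, an $s$-smooth CATE in $d$ variables can be estimated at the rate $n^{-s/(2s+d)}$. This holds however many covariates there are and however irregularly they affect the outcome. Such protection is a principal argument for weighting and for randomization (Robins and Ritov, 1997).

Mo and Wang (2026) carried the IPW approach over to heavy-tailed outcomes by means of a local M-estimator. They assume that each potential outcome is symmetric *after* the remaining covariates have been integrated out. They report that robust smoothing of a DR pseudo-outcome loses coverage, and they leave an outlier-resistant DR estimator as an open problem.

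Marginal symmetry restricts the effects of the covariates as well as the noise. One skewed prognostic covariate can destroy it, even with normal errors. The customary assumption in robust regression is instead that the *error* is symmetric given all covariates; see Qiu et al. (2026) for a recent use with heterogeneous effects. This raises a basic question. Under that assumption, can an estimator resist outliers and still use the propensity score to escape the dimension of the covariates?

We show that in general it cannot, and we determine the loss. The results below assume positivity, a covariate density bounded above and below, Hölder smoothness, and $d<D$.

(i) We find the minimax risk, up to a factor $n^{o(1)}$, jointly in the smoothness, the dimensions, the tail index $p$, and a small fraction $\varepsilon$ of arbitrary outliers (Theorem 3). If the outcome regressions are merely bounded and $p\ne2$, the bounds match up to constants.

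(ii) Without outliers, every $p<2$ has the same threshold $\beta/D=s/(2s+d)$ for the $d$-dimensional exponent, whereas $p\ge2$ needs no smoothness of the outcome regressions. When $\beta<s$, this threshold persists for exactly uniform covariates (Theorem 4).

(iii) We construct a DR estimator that attains the upper bound. In its error bound, the tail probability of the noise enters in the same way as an error in the propensity score (Theorem 2).

(iv) We prove asymptotic normality when the bias is negligible (Theorem 5), and give an interval that adapts to $p$ when the other constants are known (Theorem 6).

Several ingredients come from earlier work. Adding a truncated residual correction to a robust fit goes back to Chambers (1986) and Welsh and Ronchetti (1998). Diverging Huber thresholds were analyzed by Sun et al. (2020), robust preprocessing in small bins by Brown et al. (2008), and undersmoothed nuisance fits by Newey and Robins (2018) and Kennedy (2023). Harada and Fujisawa (2021) proposed outlier-resistant DR estimators of the average effect using density power weights.

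The closest minimax results for causal functionals concern bounded or light-tailed outcomes and an unknown propensity score (Robins et al., 2009; Kennedy et al., 2024; Hou and Li, 2026). Without symmetry, a mean with $p\in(1,2]$ moments is estimable at the rate $n^{-(1-1/p)}$ (Devroye et al., 2016). Our lower bound uses moment matching, as in Wu and Yang (2019) and Zeng et al. (2024). We combine it with random permutations and staggered grids so that the CATE is exactly smooth under every draw from the prior. To our knowledge, the resulting rates are new.

Section 2 gives the model and the estimator, and Section 3 analyzes its robustness. Section 4 presents the minimax theory and inference, and Section 5 concludes. All proofs are in the Supplementary Materials at the end.

## 2. CATE Estimation under Conditional Symmetry

### 2.1 Definition of the Reduced Dimensional CATE

We observe $n$ independent copies of $(X,T,Y)$, where $X\in[0,1]^D$ and $T\in\{0,1\}$. Let $V$ consist of the first $d$ coordinates of $X$, with $0\le d<D$. The potential outcomes are
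$$Y^{(t)}=m_t(X)+e_t,\qquad t=0,1.$$
The target is $\tau(v_0)$ at a fixed point $v_0\in(0,1)^d$, where
$$\tau(v)=E\{m_1(X)-m_0(X)\mid V=v\}.\tag{2.1}$$
The case $d=0$ is the average treatment effect. In that case the smoothness $s$ below is arbitrary.

For $\beta>0$, let $\mathcal H(\beta,L)$ be the usual Hölder ball, in which the function and its derivatives of order less than $\beta$ are also bounded by $L$. Let $\mathcal H(0,L)$ contain all measurable functions bounded by $L$.

### 2.2 Identification of CATE

**Assumption 1.** We have $(Y^{(0)},Y^{(1)})\perp T\mid X$. The propensity score $\pi(x)=P(T=1\mid X=x)$ lies in $[\pi_0,1-\pi_0]$ for some $\pi_0>0$. The density of $X$ lies in $[1/B,B]$ for some $B\ge2$.

**Assumption 2.** Given $X$, each $e_t$ is symmetric about zero. Moreover, $m_0,m_1\in\mathcal H(\beta,L)$ and $\tau\in\mathcal H(s,L)$, with $\beta\ge0$ and $s>0$.

**Assumption 3.** For some $p\ge0$, we have $P(|e_t|>r\mid X)\le r^{-p}/2$ for all $r\ge1$. Given $(X,T)$, the recorded outcome $Y$ follows the law of $Y^{(T)}$ with probability $1-\varepsilon$, and an arbitrary law $H_{X,T}$ with probability $\varepsilon$.

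After a change of units, Cauchy errors have $p=1$. For $p=0$, the tail condition says only that half of the conditional mass lies in $[-1,1]$. The error laws may differ between the arms and need not be continuous in $X$.

Write $\psi_R(y)=\max\{-R,\min(y,R)\}$ for Huber's score.

**Theorem 1.** *Under Assumptions 1–3 with $\varepsilon=0$,*
$$\tau(v)=\lim_{R\to\infty}E\Big[\Big\{\frac{T}{\pi(X)}-\frac{1-T}{1-\pi(X)}\Big\}\psi_R(Y)\,\Big|\,V=v\Big].$$
*If each $Y^{(t)}$ is also symmetric about some $\mu_t(v)$ given $V=v$, then $\tau=\mu_1-\mu_0$.*

**Remark 1.** Our target therefore agrees with that of Mo and Wang (2026) when both symmetry assumptions hold. Neither assumption implies the other, and their estimating equation need not identify (2.1) under ours. For example, let $e_1=0$, and let $m_1(X)$ equal $0$ or $4k$ with probabilities $3/4$ and $1/4$, independently of $V$. The mean is $k$, but the Huber center with threshold $k$ is $k/3$.

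### 2.3 Algorithm for Robust CATE

Split the sample into two halves. Let $\hat\pi$ take values in $[\pi_0,1-\pi_0]$ and depend only on the covariates and treatments of the first half. We allow $\hat\pi=\pi$. Put $\Delta_\pi=\sup_x|\hat\pi(x)-\pi(x)|$.

*Step 1: an undersmoothed robust fit.* Fix an integer $k_0\ge\max(\lceil\beta\rceil-1,0)$, and let $J$ be the dimension of the polynomials of degree at most $k_0$. Choose $J$ disjoint subcubes of $[0,1]^D$ with the following property: for any choice of one point from each, polynomial interpolation is unique and the Lagrange polynomials satisfy $\sum_j|\lambda_j(x)|\le\Lambda$ on $[0,1]^D$. Small cubes around a unisolvent set will do.

Let $K=\lceil C_0\log n\rceil$. Partition $[0,1]^D$ into cells of side $\eta$, where $C_1K\le n\eta^D\le2^DC_1K$ and $C_0,C_1$ are large constants. Place a scaled copy of the $J$ subcubes in each cell.

For each cell and arm $t$, take the first $K$ observations of the first half that belong to that arm in each subcube. Arrange them into $K$ groups with one point per subcube, and let $z_k(x)$ interpolate the outcomes of group $k$. For $x$ in the cell, find the midpoint of the solution set of
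$$\sum_{k=1}^K\psi_{2\Lambda}\{z_k(x)-\theta\}=0,\tag{2.2}$$
and truncate it to $[-L-\Lambda,L+\Lambda]$. The result is $\hat m_t(x)$. If a subcube has too few observations, set $\hat m_t=0$ on the cell.

*Step 2: a truncated correction.* For observations in the second half, let
$$Z_i=\hat m_1(X_i)-\hat m_0(X_i)+\frac{T_i\,\psi_R\{Y_i-\hat m_1(X_i)\}}{\hat\pi(X_i)}-\frac{(1-T_i)\,\psi_R\{Y_i-\hat m_0(X_i)\}}{1-\hat\pi(X_i)}.\tag{2.3}$$

*Step 3: linear smoothing.* Fit a polynomial in $V$ of degree $\lceil s\rceil-1$ to the $Z_i$ by least squares, over the window $\mathcal W=\{i:\|V_i-v_0\|_\infty\le h\}$. Its value at $v_0$ is $\sum_i\ell_iZ_i$, where we put $\ell_i=0$ if the fit is not unique. Truncating this value to $[-2L,2L]$ gives $\hat\tau=\hat\tau_{h,R}$.

The score in (2.3) acts on the residual, which is nearly symmetric. The final smoother is linear because the pseudo-outcome need not be symmetric.

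Throughout, we write
$$N=nh^d,\qquad b=\beta/D,\qquad \delta_n=(\log n/n)^b,\qquad R_0=8(L+\Lambda+2).$$
A pair $(h,R)$ is *admissible* if $h\le1$, $N\ge\log^2n$ and $R_0\le R\le N^{1/2}$. The constants $c,C,\varepsilon_0>0$ may depend on the fixed parameters above, but not on $n,\varepsilon,h,R$ or the particular distribution. All statements concern sufficiently large $n$.

## 3. Robustness Analysis

### 3.1 Bias of the Truncated Score

Suppose the outcome fit at a point is wrong by $u$, and the ratio of the true to the fitted propensity is $\omega$. Without outliers, the bias of that arm in (2.3) is
$$g(u)=u+\omega E\psi_R(e-u).$$

**Lemma 1.** *If $e$ is symmetric and $\omega>0$, then $g$ is odd. On $[-R/2,R/2]$, it is Lipschitz with constant $|1-\omega|+\omega P(|e|\ge R/2)$.*

Since $g$ is odd, a symmetric error in the outcome fit causes no bias. Step 1 is designed so that almost all of its error is of this kind.

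**Lemma 2.** *Let Assumptions 1–3 hold with $\varepsilon\le\varepsilon_0$. Condition on the covariates and treatments of the first half. Outside an event of probability $1/n$, we can write $\hat m_t-m_t=S_t+B_t$, where:*

*(a) $S_t(x)$ is symmetric about zero, $|S_t(x)|\le\Lambda$, and $ES_t(x)^2\le C/K$;*

*(b) the restrictions of $S_t$ to different cells are independent;*

*(c) $E|B_t(x)|\le C(\delta_n+\varepsilon+n^{-1})$.*

### 3.2 Double Robustness and Outlier Resistance

Put $U_p(R)=1+\int_1^Rr^{1-p}\,dr$.

**Theorem 2.** *Under Assumptions 1–3 with $\varepsilon\le\varepsilon_0$, every admissible pair satisfies*
$$E|\hat\tau-\tau(v_0)|\le C\Big[h^s+\Big\{\frac{U_p(R)}N\Big\}^{1/2}+\varepsilon R+\delta_n\big(R^{-p}+E\Delta_\pi\big)\Big].\tag{3.1}$$

To see the double robustness, let $\varepsilon=0$, $h\to0$, $R\to\infty$ and $R^2/N\to0$. The estimator is consistent for any $\hat\pi$ if $\beta>0$. It is also consistent for arbitrary bounded outcome regressions if $p>0$ and $E\Delta_\pi\to0$. Neither statement requires a finite mean.

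The last term of (3.1) is the usual product of nuisance errors, except that $R^{-p}$ has been added to the propensity error. It does not vanish when $\hat\pi=\pi$. The next section shows that no estimator avoids the resulting loss.

## 4. Asymptotic Properties

### 4.1 The Minimax Rate

Define $\mathcal R_n=\inf_{\tilde\tau}\sup E|\tilde\tau-\tau(v_0)|$. The supremum is over all distributions satisfying Assumptions 1–3, and the estimator may use the true propensity score. Let $\alpha_0=s/(2s+d)$ and, with $0^0=1$,
$$r_n(\delta)=n^{-\alpha_0}+\mathbf 1_{\{p<2\}}\big(\delta^{2-p}n^{-p}\big)^{s/\{(2+p)s+pd\}}+\varepsilon+\big(\delta\varepsilon^p\big)^{1/(1+p)}.\tag{4.1}$$

**Theorem 3.** *Uniformly over $0\le\varepsilon\le\varepsilon_0$,*
$$c\,e^{-C\sqrt{\log n}}\,r_n(n^{-b})\ \le\ \mathcal R_n\ \le\ C\,r_n(\delta_n),$$
*except that, for $p=2$, the term $n^{-\alpha_0}$ in the upper bound is multiplied by $\sqrt{\log n}$. If $\beta=0$, the factor $e^{-C\sqrt{\log n}}$ can be omitted.*

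*The upper bound is attained by $\hat\tau_{h,R}$ for a suitable pair $(h,R)$. The lower bound holds even if $\pi\equiv1/2$, $m_0\equiv0$, $V$ is uniform, and every conditional error law is a mixture of two centered normal laws.*

**Corollary 1.** *If $\varepsilon=0$ and $0\le p<2$, then $\mathcal R_n=n^{-\alpha+o(1)}$, where*
$$\alpha=\lambda\alpha_0+(1-\lambda)\min(\alpha_0,b),\qquad\lambda=\frac{p(2s+d)}{(2+p)s+pd}\in[0,1).$$
*In particular, $\alpha=\alpha_0$ if and only if $\beta/D\ge s/(2s+d)$.*

By Theorem 2 with $R=R_0$, the exponent $\min(\alpha_0,b)$ is attainable with no knowledge of the propensity score. The weight $\lambda$ thus measures how much of the benefit of knowing it survives heavy tails. It increases from $0$ at $p=0$ to $1$ as $p\uparrow2$. At $p=0$, randomization does not improve the exponent at all.

For example, take Cauchy tails and a twice differentiable CATE in one variable. Then $\alpha=\min\{2/5,\,2(1+\beta/D)/7\}$. With ten covariates, the exponent $2/5$ requires $\beta\ge4$. With no smoothness, the best rate is $n^{-2/7}$.

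The lower bound works because a very large error makes an outcome almost as uninformative as a missing one. The treatment probability is known, but the probability of a large error is not, and it can be associated with $m_t(X)$ at a scale too fine to detect.

**Corollary 2.** *If $\beta=0$, $p>0$, and $\varepsilon\in(0,\varepsilon_0]$ is fixed, then*
$$c\,\varepsilon^{p/(1+p)}\le\liminf_n\mathcal R_n\le\limsup_n\mathcal R_n\le C\varepsilon^{p/(1+p)}.$$

Hence, for merely bounded outcome regressions, no estimator has the uniform $O(\varepsilon)$ error that one seeks from a bounded influence function.

### 4.2 Uniformly Distributed Covariates

The lower bound in Theorem 3 uses a covariate density that is bounded but not smooth. The threshold in Corollary 1 does not depend on this feature.

**Theorem 4.** *Let $\varepsilon=0$, $0\le p<2$ and $\beta<s$. Restrict the model to uniform $X$ and $\pi\equiv1/2$. If $\beta/D<\alpha_0$, the minimax risk is at least $n^{-\alpha_0+c}$ for some $c>0$. If $\beta/D\ge\alpha_0$, it is at most $n^{-\alpha_0+o(1)}$.*

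### 4.3 Asymptotic Normality

Let $\mathrm{se}_n^2=\sum_i\ell_i^2\operatorname{Var}(Z_i\mid V_i,\text{first half})$, and estimate it by $\widehat{\mathrm{se}}^2=\sum_i\ell_i^2(Z_i-\hat\tau)^2$.

**Theorem 5.** *Let Assumptions 1–3 hold with $p>0$ and $\varepsilon=\varepsilon_n\le\varepsilon_0$. Take admissible pairs with $h\to0$, $R\to\infty$ and $R^2/N\to0$. Suppose that $\Delta_\pi=o_P(1)$, that $(N\,\mathrm{se}_n^2)^{-1}=O_P(1)$, and that*
$$h^s+\varepsilon R+\delta_n(R^{-p}+\Delta_\pi)=o_P(\mathrm{se}_n).$$
*Then $\{\hat\tau-\tau(v_0)\}/\widehat{\mathrm{se}}$ converges in distribution to the standard normal law.*

### 4.4 A Confidence Interval for Unknown Tails

Both the bias and the variance of truncation can be bounded from the data. Define
$$\hat q=\frac{\log n+\#\{i\in\mathcal W:|Y_i|\ge R/4\}}N,\qquad\hat U=\log n+\frac1N\sum_{i\in\mathcal W}\min(Y_i^2,R^2),$$
$$\hat w(h,R)=(\log n)^3\big\{h^s+(\hat U/N)^{1/2}+\varepsilon R+\delta_n\hat q\big\}.$$
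Minimize $\hat w$ over admissible pairs of the form $(2^{-j},2^kR_0)$. At the minimizing pair, set $I_n=[\hat\tau-\hat w,\hat\tau+\hat w]$. This construction uses $\varepsilon$ and the constants in Assumptions 1 and 2, but not $p$.

**Theorem 6.** *Suppose that $\varepsilon\le\varepsilon_0$ and that $P\{\Delta_\pi>(\log n/n)^{1/2}\}\to0$ uniformly over the distributions considered. Then $P\{\tau(v_0)\in I_n\}\to1$ uniformly under Assumptions 1–3 with $p=0$. For every fixed $p\ge0$, the length of $I_n$ is at most $C(\log n)^4r_n(\delta_n)$ with probability tending to one, uniformly over the model with tail index $p$.*

The condition on $\Delta_\pi$ holds in a randomized experiment, and for a parametric propensity fit that is uniformly root-$n$ consistent.

## 5. Conclusions and Future Directions

Under conditional symmetry, the reduced dimensional CATE is identified without moments and has an outlier-resistant DR estimator. When the variance is infinite, however, a correct propensity score no longer removes the dependence on the outcome regression. Theorem 3 gives the exact exponent of this loss and the further cost of arbitrary outliers.

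Three questions remain. Our bounds can differ by a subpolynomial factor when $\beta>0$. For uniform covariates, we have located the threshold but not the exponent below it. The case $d=D$ is not covered. In addition, the interval of Section 4.4 is conservative, and its practical calibration needs a numerical study, which we have not undertaken.

## Supplementary Materials

### S1. Proofs of Lemma 1 and Theorem 1

The function $g$ is odd because $\psi_R$ is odd and $e$ is symmetric. It is absolutely continuous, with $g'(u)=1-\omega+\omega P(|e-u|\ge R)$ almost everywhere. This proves Lemma 1.

Taking $\omega=1$ gives, for $R\ge2|m|$,
$$|E\psi_R(m+e)-m|\le|m|\,P(|e|\ge R/2)\to0.$$
Apply this conditionally on $X$. Bounded convergence yields $E\{\psi_R(Y^{(t)})\mid V\}\to E\{m_t(X)\mid V\}$, and Assumption 1 gives the weighting formula. Under marginal symmetry, the same inequality applied conditionally on $V$ shows that the limit is also $\mu_t(V)$. ∎

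### S2. Proof of Lemma 2

For large $C_1$, Chernoff's inequality and a union bound show that, with probability at least $1-1/n$, every subcube contains $K$ observations from each arm. Condition on such a design, and fix $t$ and $x$. Realize the contamination by independent Bernoulli$(\varepsilon)$ replacement indicators.

Let $\mathsf H(z_1,\ldots,z_K)$ denote the midpoint solution of (2.2). This map is odd, translation equivariant, and nondecreasing in each argument. It is therefore $1$-Lipschitz in the maximum norm.

Let $\xi_k$ be the value at $x$ of the polynomial interpolating the residuals $Y-m_t(X)$ of group $k$. Define $\xi_k^\circ$ in the same way from the errors before contamination. The $\xi_k^\circ$ are independent and symmetric. Polynomial reproduction gives $|z_k(x)-m_t(x)-\xi_k|\le C\eta^\beta$, so
$$|\mathsf H(z)-m_t(x)-\mathsf H(\xi)|\le C\delta_n.\tag{S.1}$$
Set $S_t(x)=\psi_\Lambda\{\mathsf H(\xi^\circ)\}$. This variable is symmetric and bounded by $\Lambda$, and it depends only on the errors in the cell of $x$. This proves (b).

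Call a group *quiet* if it is uncontaminated and all of its errors lie in $[-1,1]$. For $\varepsilon\le1/2$, this has probability at least $2a_0$, where $a_0=4^{-J}/2$. A quiet group has $|\xi_k|=|\xi_k^\circ|\le\Lambda$. Let $G$ count the groups containing a contaminated observation, so that $EG\le J\varepsilon K$. Put
$$\Psi(\theta)=\sum_k\psi_{2\Lambda}(\xi_k-\theta),$$
and define $\Psi^\circ$ likewise.

Take $\varepsilon_0=a_0/(32J)$. By Hoeffding's inequality, for large $C_0$ the following hold together with probability at least $1-1/n$:

- at least $a_0K$ groups are quiet;
- $|\Psi^\circ(0)|\le a_0K\Lambda/4$;
- $G\le a_0K/16$.

On this event, $\Psi$ and $\Psi^\circ$ are nonincreasing, have slope at most $-a_0K$ on $[-\Lambda,\Lambda]$, and differ by at most $4\Lambda G$. Their roots are therefore unique and lie in $[-\Lambda/2,\Lambda/2]$, with
$$|\mathsf H(\xi^\circ)|\le\frac{|\Psi^\circ(0)|}{a_0K},\qquad|\mathsf H(\xi)-\mathsf H(\xi^\circ)|\le\frac{4\Lambda G}{a_0K}.$$
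Since $E\Psi^\circ(0)^2\le4\Lambda^2K$, the first inequality completes (a).

The final truncation in Step 1 cannot increase the distance to $m_t(x)+S_t(x)$, and this distance is always bounded. Hence the second inequality and (S.1) give (c). ∎

### S3. Proofs of Theorem 2 and the Upper Bound in Theorem 3

Let $\mathcal G$ be generated by the covariates and treatments of the first half and the $V_i$ of the second half. With probability at least $1-C/n$, the design event of Lemma 2 holds together with the following:

- $|\mathcal W|\le CN$ and $\max_i|\ell_i|\le C/N$, and the weights reproduce polynomials of degree less than $s$;
- the projection of each cell onto the first $d$ coordinates contains at most $Cn\eta^d$ of the $V_i$.

The first statement follows from Bernstein's inequality applied to the entries of the local Gram matrix in the variable $(V-v_0)/h$. Its expectation, divided by $N$, has eigenvalues bounded away from zero, and the failure probability is at most $Ce^{-cN}$. The second statement follows from Chernoff's inequality. We work on this $\mathcal G$-measurable event. Its complement contributes $O(1/n)$ to the risk.

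Let $\bar Z_i$ be the mean of $Z_i$ given $\mathcal G$ and the first half. Let $g_{t,x}$ be the function in Lemma 1 for arm $t$ at $X=x$. Contamination changes an expectation of $\psi_R$ by at most $2\varepsilon R$, so
$$\bar Z_i=\tau(V_i)+\sum_t(-1)^{1-t}\int g_{t,x}\{\hat m_t(x)-m_t(x)\}\,P(dx\mid V_i)+O(\varepsilon R).\tag{S.2}$$
Write $\sum_i\ell_iZ_i-\tau(v_0)=A_1+A_2+A_3+A_4$, where
$$A_1=\sum_i\ell_i\tau(V_i)-\tau(v_0),\qquad A_2=\sum_i\ell_i(Z_i-\bar Z_i),$$
$$A_3=\sum_t(-1)^{1-t}\sum_i\ell_i\int g_{t,x}\{S_t(x)\}\,P(dx\mid V_i),$$
and $A_4$ is the remainder. Also define
$$\bar q=\frac1N\sum_{i\in\mathcal W}\sum_tP(|e_t|\ge R/2\mid V_i),\qquad\bar U=1+\frac1N\sum_{i\in\mathcal W}E\{\min(Y^2,R^2)\mid V_i\}.$$

Polynomial reproduction gives $|A_1|\le Ch^s$. Since $Z_i^2\le C\{1+\min(Y_i^2,R^2)\}$, we have $E(A_2^2\mid\mathcal G)\le C\bar U/N$.

For $A_3$, split each integral over the cells. Within each arm, the cell contributions are independent and centered, by Lemmas 1 and 2. A cell $\mathsf c$ has weight $w_{\mathsf c}=\sum_i|\ell_i|P(X\in\mathsf c\mid V_i)$, and
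$$\sum_{\mathsf c}w_{\mathsf c}\le C,\qquad w_{\mathsf c}\le CN^{-1}(n\eta^d)\eta^{D-d}\le CK/N.$$
By Minkowski's inequality, its contribution has conditional $L_2$ norm at most $Cw_{\mathsf c}(R^{-p}+\Delta_\pi)K^{-1/2}$. Consequently,
$$E(A_3^2\mid\mathcal G)\le C(R^{-p}+\Delta_\pi)^2/N.\tag{S.3}$$

Both $\hat m_t-m_t$ and $S_t$ are bounded by $R_0/2$. Lemmas 1 and 2(c) therefore give
$$E(|A_4|\mid\mathcal G)\le C\{\varepsilon R+n^{-1}+\delta_n(\bar q+\Delta_\pi)\}.\tag{S.4}$$
Combining the four bounds,
$$E\{|\hat\tau-\tau(v_0)|\mid\mathcal G\}\le C\{h^s+(\bar U/N)^{1/2}+\varepsilon R+\delta_n(\bar q+\Delta_\pi)\}.\tag{S.5}$$
Assumption 3 gives $\bar q\le CR^{-p}$ and $\bar U\le C\{U_p(R)+\varepsilon R^2\}$. Moreover, $(\varepsilon R^2/N)^{1/2}\le\varepsilon R+R/N\le\varepsilon R+N^{-1/2}$. This proves Theorem 2.

For the upper bound in Theorem 3, set $\hat\pi=\pi$ and
$$R=\max\{R_0,\min(R_1,R_2)\},\qquad R_1=(N\delta_n^2)^{1/(2+\min(p,2))},\qquad R_2=(\delta_n/\varepsilon)^{1/(1+p)},$$
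with $R_2=\infty$ if $\varepsilon=0$. The terms of (3.1) involving $R_2$ are bounded by the last term of (4.1).

If $p<2$, then $R_1^{1-p/2}N^{-1/2}=\delta_nR_1^{-p}=(\delta_n^{2-p}N^{-p})^{1/(2+p)}$. Both this quantity and $N^{-1/2}$ are at most $h^s$ for
$$h=\max\big\{n^{-1/(2s+d)},\ (\delta_n^{2-p}n^{-p})^{1/\{(2+p)s+pd\}}\big\}.$$
If $p\ge2$, take $h=n^{-1/(2s+d)}$. Then $\delta_n\max(R_1,1)^{-p}\le N^{-1/2}$, while $U_p(R)$ is bounded for $p>2$ and is $O(\log n)$ for $p=2$. These pairs are admissible, and the upper bound follows. ∎

### S4. Proof of the Lower Bound in Theorem 3

Take $\pi\equiv1/2$ and $m_0\equiv0$ throughout. We use Le Cam's argument in the following form. Suppose two priors are supported on $\tau(v_0)=\theta$ and $\tau(v_0)=-\theta$, and the two laws of the sample are within total variation distance $1/2$. Then $\mathcal R_n\ge\theta/2$. It suffices to treat the four terms of (4.1) separately. Unless it is specified, $H_{X,T}$ is the uncontaminated law.

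Let $\phi_R$ be the centered normal density with standard deviation $R$, and let $\xi$ be standard normal. Choose $\nu>0$ such that $P(\nu|\xi|>r)\le r^{-p}/4$ for $r\ge1$. For $R\ge1$, put
$$\kappa=\frac{R^{-p}}{8\max(1,E|\xi|^p)}.$$
By Markov's inequality, a mixture of $\phi_\nu$ and $\phi_R$ with weight at most $2\kappa$ on the latter satisfies the tail condition in Assumption 3.

Fix a smooth function $\Gamma$ with $0\le\Gamma\le1$ and $\Gamma(0)=1$. Take its support so small that, for all $h\le1$, the function $\Gamma_h(v)=\Gamma\{(v-v_0)/h\}$ is supported in a fixed compact subset of $(0,1)^d$.

**Step 1: the first and third terms.** Use errors with density $\phi_\nu$. Take $m_1(x)=c\cos(2\pi x_D)$ and the two covariate densities $1\pm ch^s\Gamma_h(v)\cos(2\pi x_D)$. Then $\tau=\pm c^2h^s\Gamma_h/2$, and the Kullback–Leibler divergence between the samples is at most $Cc^2nh^{2s+d}$. Choosing $h=n^{-1/(2s+d)}$ gives the term $n^{-\alpha_0}$.

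Next take uniform $X$ and $m_1\equiv\pm c\varepsilon$. For small $c$, the two outcome laws are within total variation distance $\varepsilon$. Contamination can then make them identical, by raising each density to their pointwise maximum and adding a common remainder (Chen et al., 2018). This gives the term $\varepsilon$.

**Step 2: a list with matched moments.** For every integer $Q\ge1$, there are $M\le8^Q$ pairs $(u_l,\sigma_l)\in[1/2,2]\times\{-1,1\}$ such that
$$\frac1M\sum_lu_l=1,\qquad\sum_l\sigma_l=1,\qquad\sum_l\sigma_lu_l^j=0\quad(1\le j\le Q).\tag{S.6}$$
Indeed, Lagrange interpolation gives $P(0)=\sum_{i=0}^Qc_iP(Q+i)$ for every polynomial $P$ of degree at most $Q$, where
$$c_i=(-1)^i\binom{Q+i-1}{i}\binom{2Q}{Q-i},\qquad|c_i|\le\binom{2Q}{Q}\binom Qi.$$
These coefficients are integers. Take $|c_i|$ copies of $(Q+i,\operatorname{sign}c_i)$, and divide the first coordinates by their average.

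**Step 3: staggered blocks.** Let $\chi\ge0$ be smooth and supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$. Let $1/\zeta$ be a multiple of $2^{d+1}$. For $k\in\mathbb Z^D$, consider the open box with center $\zeta k$ and side $2\zeta$, and the bump $\chi_k(x)=\prod_j\chi(x_j/\zeta-k_j)$. Call $(k_1,\ldots,k_d)$ the *footprint* of the box.

Partition $[0,1]^{D-d}$ into cubes of side $2\zeta$, and color them in equal numbers by the elements of $\{0,1\}^d$. Keep a box contained in $[0,1]^D$ if its projection onto the last $D-d$ coordinates is one of these cubes and its footprint, modulo two, equals that cube's color. The kept boxes are disjoint, and each footprint has $G_0=2^{-d}(2\zeta)^{-(D-d)}$ of them.

Assume $G_0\ge M$. Group the boxes of each footprint into $\lfloor G_0/M\rfloor$ *blocks* of $M$ boxes, and discard the rest. Independently in each block, assign the pairs $(u_l,\sigma_l)$ to the boxes by a uniform random permutation.

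On box $k$ with label $(u,\sigma)$, set $u(x)=u$ and $F(x)=\sigma\chi_k(x)$. Outside the blocks, set $u(x)=1$ and $F(x)=0$. Write $x=(v,x')$. By (S.6), for *every* choice of permutations,
$$\int u\,dx'=1,\qquad\int uF\,dx'=0,\qquad\int F\,dx'=\gamma:=\lfloor G_0/M\rfloor\zeta^{D-d}\asymp M^{-1}.\tag{S.7}$$
The last identity holds for $v\in[\zeta,1-\zeta]^d$, because the bumps over the footprints form a partition of unity there.

**Step 4: sparsely observed blocks carry no information.**

**Lemma 3.** *Suppose the list satisfies $\sum_l\sigma_lu_l^j=0$ for $1\le j\le Q$. Under hypotheses $+$ and $-$, let the observations be independent and identically distributed given the permutations. Suppose that an observation $o$ in a box with label $(u,\sigma)$ has density $uA(o,\pm\sigma)+A'(o)$, for fixed functions $A$ and $A'$. Suppose also that the probability of each block, and the density outside the blocks, depend on neither the permutations nor the hypothesis.*

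*Then the block memberships have the same law under both hypotheses. Given the memberships, the blocks are independent, and a block with at most $Q$ observations has the same law under both hypotheses.*

*Proof.* Only the last claim needs proof. Consider a block with $j\le Q$ observations, and let $g_i(u,\sigma)$ be the density factor of observation $i$. Up to a common normalization, the joint density is the permutation average of the product of these factors.

Combine the factors that belong to the same box. The average becomes a normalized sum over distinct list indices. By inclusion–exclusion over coincidences of indices, it is a fixed polynomial in the sums
$$\sum_{l=1}^M\prod_{i\in I}g_i(u_l,\pm\sigma_l),\qquad I\subset\{1,\ldots,j\}.$$
Each product has the form $P_1(u_l)\pm\sigma_lP_2(u_l)$, with polynomials of degree at most $Q$. Also $P_2(0)=0$, because no factor depends on $\sigma$ when $u=0$. Hence $\sum_l\sigma_lP_2(u_l)=0$, and the sign of the hypothesis drops out. ∎

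Each block below has probability $P_0=M(2\zeta)^D$. The probability that some block contains more than $Q$ observations is at most
$$P_0^{-1}(nP_0)^{Q+1}=n(nP_0)^Q.$$

If $\beta>0$, take $Q=\lceil\sqrt{2\log n}\rceil$ and the largest permitted $\zeta$ with $nP_0\le e^{-Q}$. If $\beta=0$, take $Q=1$ and any permitted $\zeta$ with $P_0\le n^{-3}$. In both cases this probability is at most $1/n$, and $G_0\ge M$ for large $n$ because $d<D$.

Put $a=c\zeta^\beta$ with $c$ small. Then $aF\in\mathcal H(\beta,L)$, and
$$a\le cn^{-b},\qquad a\gamma\ge c'n^{-b}e^{-C\sqrt{\log n}}.\tag{S.8}$$
The exponential factor is absent when $\beta=0$.

**Step 5: the second term.** Set $m_1=\pm aF$ and $\kappa_h(v)=\kappa\Gamma_h(v)$. Let the density of $(X,Y)$ in arm $t$ be
$$\{1-\kappa_h(v)\}\,u(x)\,\phi_\nu\{y-m_t(x)\}+\kappa_h(v)\,\phi_R\{y-m_t(x)\}.\tag{S.9}$$
The covariate density is $f=(1-\kappa_h)u+\kappa_h$, which lies in $[1/2,2]$. The conditional errors are symmetric, with weight at most $2\kappa$ on $\phi_R$. By (S.6) and (S.7), $V$ is uniform, each block has probability $P_0$, and
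$$\tau(v)=\pm a\gamma\kappa\,\Gamma_h(v)\tag{S.10}$$
for every choice of permutations.

We may assume $p<2$ and $b<\alpha_0$, since otherwise the second term of (4.1) is at most the first. Choose $h$ so that $h^s$ equals that second term at $\delta=n^{-b}$, and put $R=(nh^dn^{-2b})^{1/(2+p)}$. Then $R\ge1$ and $n^{-b}R^{-p}=h^s$. By (S.8), the function (S.10) belongs to $\mathcal H(s,L)$.

Now replace $\phi_R\{y-m_t(x)\}$ by $\phi_R(y)$ in (S.9). By convexity, the divergence between the original and modified samples is at most
$$Cnh^d\kappa a^2/R^2\le Cc^2.$$
The modified models satisfy Lemma 3, so their mixtures are within total variation distance $1/n$. For small $c$, Pinsker's inequality puts the original mixtures within distance $1/2$. Equations (S.8) and (S.10) now give the required bound.

**Step 6: the fourth term.** We may assume $p>0$ and $0<\varepsilon<n^{-b}$, since otherwise this term is at most one of the others. Use (S.9) with $h=1$ and $R=(n^{-b}/\varepsilon)^{1/(1+p)}$. Define
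$$D_x(y)=\big[\phi_R\{y+m_1(x)\}-\phi_R\{y-m_1(x)\}\big]_+,\qquad t_x=\int D_x(y)\,dy\le a/R.$$
The number $t_x$ does not depend on the sign of $m_1(x)$. In the treated arm, define the density of $H_{x,1}$ by
$$\varepsilon f(x)H_{x,1}(y)=(1-\varepsilon)\kappa_h(v)D_x(y)+\{\varepsilon f(x)-(1-\varepsilon)\kappa_h(v)t_x\}\phi_1(y).$$
This is a probability density, because $\kappa a/R\le\varepsilon/2\le\varepsilon f$.

After contamination, the wide component of (S.9) becomes
$$(1-\varepsilon)\kappa_h(v)\max\big[\phi_R\{y-m_1(x)\},\,\phi_R\{y+m_1(x)\}\big],$$
which does not depend on the sign. Lemma 3 therefore applies directly. Since $n^{-b}R^{-p}=(n^{-b}\varepsilon^p)^{1/(1+p)}$, equations (S.8) and (S.10) give the last bound. ∎

Corollaries 1 and 2 follow by substitution in (4.1).

### S5. Proof of Theorem 4

The upper bound is contained in Theorem 3. For the lower bound, use the blocks of Section S4 with a different list. Put $M_0=\lceil1/\kappa\rceil$. Take $M_0+1$ copies of $(M_0/(M_0+1),+1)$ and $M_0$ copies of $(1,-1)$. Then
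$$\sum_l\sigma_l=1,\qquad\sum_l\sigma_lu_l=0,\qquad M\asymp R^p.$$
Set $m_1=\pm a\Gamma_hF$, and let the density of $(X,Y)$ in arm $t$ be
$$u(x)\phi_\nu\{y-m_t(x)\}+\{1-u(x)\}\phi_R\{y-m_t(x)\}.$$
Now $X$ is uniform, $1-u\le\kappa$, and $\tau=\pm a\gamma\Gamma_h$ with $\gamma\asymp R^{-p}$.

For a small fixed $\rho>0$, choose
$$R=n^\rho,\qquad h=(R^{2-p}/n)^{1/(2s+d)},\qquad a=cR^ph^s,\qquad\zeta^D\asymp(nR^{2+2p})^{-1}.$$
As $\rho\downarrow0$, the decay exponents of $a$, $\zeta^\beta$ and $h^\beta$ tend to $\alpha_0$, $b$ and $\alpha_0\beta/s$. Since $b<\alpha_0$ and $\beta<s$, small $\rho$ gives $a\le c\min(\zeta,h)^\beta$ and $G_0\ge M$. Also $a\gamma\asymp ch^s$. Both smoothness conditions therefore hold.

Centering the wide component at zero costs divergence at most $Cnh^d\kappa a^2/R^2\le Cc^2$. For the modified models, Lemma 3 with $Q=1$ shows that blocks with at most one observation contribute no divergence.

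For the other blocks, use convexity and compare the two hypotheses at the same permutation. Each observation contributes at most the block average of $2m_1^2/\nu^2$. The expected number of observations in a block, counted only when there are at least two, is at most $(nP_0)^2$. The total divergence is therefore at most
$$Cn^2P_0\int m_1^2\le C(nM\zeta^D)(nh^da^2)\le Cc^2.$$
Le Cam's argument gives risk at least a constant times $h^s=n^{-\alpha_0\{1-\rho(2-p)\}}$. ∎

### S6. Proofs of Theorems 5 and 6

For Theorem 5, use the decomposition in Section S3. The assumptions, (S.3) and (S.4) give $A_1+A_3+A_4=o_P(\mathrm{se}_n)$. Conditionally on $\mathcal G$ and the first half, the summands of $A_2$ are independent and centered. They are bounded by $CR/N=o_P(\mathrm{se}_n)$, so Lindeberg's theorem applies to $A_2/\mathrm{se}_n$. Since $\mathrm{se}_n^2\le CR^2/N\to0$, the estimator is consistent and its final truncation is asymptotically inactive.

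The sum $\sum_i\ell_i^2(Z_i-\bar Z_i)^2$ has conditional mean $\mathrm{se}_n^2$ and conditional variance at most $C(R/N)^2\mathrm{se}_n^2=o_P(\mathrm{se}_n^4)$. By (S.2), Lemma 1 and consistency, $\max_{i\in\mathcal W}|\bar Z_i-\hat\tau|=o_P(1)$. Thus $\sum_i\ell_i^2(\bar Z_i-\hat\tau)^2=o_P(1/N)$, and $\widehat{\mathrm{se}}/\mathrm{se}_n\to1$ in probability. This proves Theorem 5.

For Theorem 6, the grid contains $O(\log^2n)$ pairs. The design events of Section S3 hold for all of them with probability tending to one. Apply Chernoff's inequality, conditionally on $\mathcal G$, to the $[0,1]$-valued variables $\mathbf 1_{\{|Y_i|\ge R/4\}}$ and $\min(Y_i^2,R^2)/R^2$. For an uncontaminated observation in arm $t$, the event $|e_t|\ge R/2$ implies $|Y|\ge R/4$, which in turn implies $|e_t|\ge R/8$. Using positivity and $R^2\le N$, we obtain
$$\bar q\le C\hat q,\qquad\bar U\le C\hat U,$$
$$\hat q\le C(R^{-p}+\varepsilon+N^{-1}\log n),\qquad\hat U\le C\{U_p(R)+\varepsilon R^2+\log n\},$$
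simultaneously over the grid, with probability tending to one. We may also assume $\delta_n\Delta_\pi\le(\log n/N)^{1/2}$.

By Markov's inequality, the error at a given pair exceeds $c\log^3n$ times the right side of (S.5) with probability $O(\log^{-3}n)$. For small $c$, the first two inequalities above and a union bound show that all intervals in the grid cover $\tau(v_0)$ simultaneously, with probability tending to one. This argument needs only $p=0$, and it applies in particular to the selected interval.

Finally, evaluate $\hat w$ at the pair chosen in Section S3, rounded to the grid. The last two inequalities give $\hat w\le C(\log n)^4r_n(\delta_n)$. The minimum over the grid is no larger. ∎

## References

Abrevaya, J., Y.-C. Hsu, and R. P. Lieli (2015). Estimating conditional average treatment effects. *J. Bus. Econom. Statist.* 33, 485–505.

Brown, L. D., T. T. Cai, and H. H. Zhou (2008). Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* 36, 2055–2084.

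Chambers, R. L. (1986). Outlier robust finite population estimation. *J. Amer. Statist. Assoc.* 81, 1063–1069.

Chen, M., C. Gao, and Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46, 1932–1960.

Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2695–2725.

Fan, Q., Y.-C. Hsu, R. P. Lieli, and Y. Zhang (2022). Estimation of conditional average treatment effects with high-dimensional data. *J. Bus. Econom. Statist.* 40, 313–327.

Harada, K. and H. Fujisawa (2021). Outlier-resistant estimators for average treatment effect in causal inference. arXiv:2106.13946.

Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17, 3008–3049.

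Kennedy, E. H., S. Balakrishnan, J. M. Robins, and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 793–816.

Lee, S., R. Okui, and Y.-J. Whang (2017). Doubly robust uniform confidence band for the conditional average treatment effect function. *J. Appl. Econometrics* 32, 1207–1225.

Mo, R. and H. Wang (2026). Outlier resistant inference for conditional average treatment effect. *Statistica Sinica*, doi:10.5705/ss.202026.0330.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Qiu, Z., X. Wang, X. Song, Y. Wang, and Y. Tang (2026). Robust forest-based estimation of heterogeneous treatment effect under high-dimensional confounding. arXiv:2611.28662.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

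Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Sun, Q., W.-X. Zhou, and J. Fan (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* 115, 254–265.

Welsh, A. H. and E. Ronchetti (1998). Bias-calibrated estimation from sample surveys containing outliers. *J. R. Stat. Soc. Ser. B* 60, 413–428.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 857–883.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
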